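# Monotone Escape from Saddle Points: Hessian-aware Scalings of Randomly Initialized Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a small fixed step size can need exponentially many iterations to get past saddle points, even from a random start. The standard remedies add noise to the iterates or leave the gradient direction. We show that scaling the gradient is enough, and that this can be done without ever increasing the objective.

Our setting is a function on $\mathbb R^d$ that is bounded below and has Lipschitz gradient and Hessian, with known constants normalized to one. We give a randomized scaling rule that uses one Hessian-vector product per iteration. Every step satisfies the Armijo condition and the second-order descent condition of Smee, Roosta and Wright. Started uniformly in a ball of radius $r$ and run in exact arithmetic, the method visits an approximate second-order stationary point. The expected number of iterations is polynomial, of high degree, in $d$, the inverse tolerances, the initial gap and $\log(1+1/r)$.

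Some of the scalings are exponentially large, and we prove that this is unavoidable. For each Armijo constant we construct a function with dimension-free smoothness constants, and a unit ball of starting points, such that every Armijo gradient method needs either $e^{\Omega(\sqrt d)}$ iterations or a scaling of size $e^{\Omega(\sqrt d)}$. With polynomially bounded scalings it needs $e^{\Omega(d/\log d)}$ iterations.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x),$$

for a smooth nonconvex $f$ with gradient $g$ and Hessian $H$. Our methods only choose a scalar at each iteration:

$$x_{k+1}=x_k-s_kg_k,\qquad g_k=g(x_k),\quad s_k\ge 0. \tag{1}$$

Smee, Roosta and Wright [17] choose $s_k$ from the curvature of $f$ along the gradient, which costs one Hessian-vector product. Their "first-ish order" methods rest on two inequalities. For the iteration (1), with $H_k=H(x_k)$, these read

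$$s_k\langle g_k,H_kg_k\rangle\le\|g_k\|^2 \qquad\text{(second-order descent)}, \tag{2}$$

$$f(x_{k+1})\le f(x_k)-\rho s_k\|g_k\|^2\qquad\text{(Armijo)}. \tag{3}$$

Under negative curvature (2) places no limit on $s_k$, and their method enlarges the step by forward tracking. They prove that a gradient of norm at most $\varepsilon$ appears within $O(\varepsilon^{-2})$ iterations. Their experiments lead them to suggest that large nonconvex problems call for non-monotone steps.

A small gradient may only indicate a saddle point. We call $x$ an *$(\varepsilon,\gamma)$-second-order point* if

$$\|g(x)\|\le\varepsilon\quad\text{and}\quad\lambda_{\min}(H(x))\ge-\gamma .$$

Du et al. [5] showed that randomly initialized gradient descent with a small fixed step can need $e^{\Omega(d)}$ iterations to find such a point. This is the usual argument for perturbing the iterates [6, 8], and it raises the following question. *Can a method that only scales the gradient, and achieves sufficient decrease at every step, reach a second-order point in polynomially many iterations?*

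**Contributions.**

1. In Section 2 we give a randomized Hessian-aware scaling rule for functions with globally Lipschitz gradient and Hessian. All of its steps satisfy (2) and (3) with $\rho=1/3$, without a line search.
2. In Section 3.1 we prove that, from a uniformly random point of a ball and in exact arithmetic, the rule visits an $(\varepsilon,\gamma)$-second-order point after polynomially many iterations in expectation. Its scalings can be as large as $\exp(\mathrm{poly}(d/\gamma))$.
3. In Section 3.2 we prove that exponentially large scalings are necessary. For each $\rho$ there is a function on which every sequence satisfying (1) and (3), started in a given unit ball and with scalings at most $S\le e^{c\sqrt d}$, needs $e^{\Omega(d/\log S)}$ iterations. This holds even if the scalings are chosen with full knowledge of $f$.

## 2 Hessian-aware Scaling Near Saddle Points

We work under the following assumption. It is stronger than the directional assumptions of [17], because we compare different trajectories.

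**Assumption 2.1.** The function $f$ is twice continuously differentiable and bounded below, and both $g$ and $H$ are $1$-Lipschitz.

If the Lipschitz constants are $L$ and $L_H$, replace $f$ by $(L_H^2/L^3)f(Lx/L_H)$. This preserves the form of (1), (2) and (3).

### 2.1 Our Approach

In the example of [5], escaping one saddle contracts the direction needed to escape the next, so the waiting times grow geometrically. Our rule limits how much faster than the gradient any direction can contract. It then undoes the contraction with very long steps once the gradient has negative curvature.

Given $\varepsilon,\gamma\in(0,1]$, let $n$ be the smallest power of two with $n\ge C_0\,d\,\gamma^{-1/2}\log(2d/\gamma)$, where $C_0$ is a large absolute constant. Set

$$\sigma=\frac1{8n^2},\qquad \xi=n^{-12},\qquad G=\min\{\varepsilon,n^{-20}\},\qquad Q=2^{n^5}.$$

Write $R(x)=\langle g,Hg\rangle/\|g\|^2$ for the curvature along the gradient. When $R>0$, the CG scaling of [17] is $1/R$.

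**Large Gradient.** If $\|g\|>G$, we take a *short step* with $s=1/2$.

**Negative Curvature.** If $\|g\|\le G$ and $R\le-\sigma$, we take a long step. When $\|g\|>Q^{-3}$, this is an *exit step*, which moves a distance of order $\sigma$ and lowers $f$ by a fixed amount. For smaller gradients it is a *jump* with $s\approx Q$. A jump expands the gradient, and every direction of appreciable curvature, by roughly $Q$.

**Positive or Limited Curvature.** In the remaining case we run a *sweep* of damped CG scalings $s_t\approx1/(\beta+\omega_t)$. Here $\beta$ is the value of $R$ at the start of the sweep, rounded up. The dampings $\omega_0,\dots,\omega_{n-1}$ are the zeros of $T_n(1-\lambda)$, where $T_n$ is the Chebyshev polynomial. We list them in the fractal order of [9, 1, 11], which has the following properties.

**Lemma 2.2.** We have $\sum_t1/\omega_t=n^2$ and $\prod_t\omega_t=2^{1-n}$. For $\lambda\in[0,2]$ and $0\le j\le t\le n$,

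$$\Big|\prod_{i<t}(1-\lambda/\omega_i)\Big|\le1,\qquad \Big|\prod_{j\le i<t}(1-\lambda/\omega_i)\Big|\le n^3 .$$

To see why a sweep descends, suppose $f$ is quadratic. After $t$ steps the gradient is proportional to $\prod_{i<t}(I-(H-\beta I)/\omega_i)\,g$. This product does not enlarge any eigencomponent above $\beta$ and does not shrink any below $\beta$. Hence $R$ stays at most $\beta$, and (2) holds at every step.

**Algorithm 1.** Each pass through the loop is an *episode*. Every occurrence of $U$ is a fresh uniform variable on $[-1,1]$. While $g\neq0$:

1. If $\|g\|>G$, take a step (1) with $s=1/2$.
2. Otherwise, if $R\le-\sigma$:
   - if $\|g\|\le Q^{-3}$, set $\bar s=Q$, and otherwise let $\bar s$ be the power of two with $\sigma/2<\bar s\|g\|\le\sigma$;
   - take a step with $s=2\bar s/(3+U)$.
3. Otherwise set $\beta=\xi\lceil R/\xi\rceil$, and for $t=0,\dots,n-1$:
   - take a step with $s=1/(\beta+\omega_t+\xi U)$;
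   - end the sweep if $R<\beta-\sigma$ at the new point.

A sweep is *complete* if it takes all $n$ steps and *interrupted* otherwise.

*Remark 2.3.* The algorithm evaluates only $g$ and $Hg$. The variables $U$ make it unlikely that $1/s$ falls very near an eigenvalue of $H$. They cannot move an iterate off a subspace that gradient steps leave invariant, so the escape relies on the random initial point.

**Basic Properties.** Lemma 2.2 and the next two results are proved in Appendix A.

**Proposition 2.4 (Sweeps).** Let Assumption 2.1 hold. Suppose a sweep goes from $x$ to $x'$ with scalings $s_0,\dots,s_{t-1}$, and put $c=\prod_{j<t}s_j\omega_j$.

- (a) We have $0<s_j\le4/(3\omega_j)$ and $8^{-n}\le c\le4/3$. The path has length at most $15n^3\|g(x)\|$.
- (b) We have $\frac1{6n}\le\frac{\|g(x')\|}{c\,\|g(x)\|}\le32n^3$.
- (c) At every iterate of the sweep, $R\le\beta+\sigma/(2n)\le R(x)+\sigma/n$. If the sweep is interrupted, then $R(x')\le R(x)-\sigma/2$.

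**Proposition 2.5 (Descent).** Under Assumption 2.1, every step of Algorithm 1 satisfies $0<s_k\le Q^3$, condition (2), and condition (3) with $\rho=1/3$. Short steps and exit steps lower $f$ by at least $G^2/3$. The ratio $\|g_{k+1}\|/\|g_k\|$ is at least $1/2$ for a short step, is at least $1$ for an exit step, and lies in $[Q^{1/2},2Q]$ for a jump.

### 2.2 Related Works

**Saddle Avoidance.** Randomly initialized gradient descent almost surely avoids strict saddles with small fixed steps [10], vanishing steps [13], or a modified Armijo search [12]. Zeng et al. [19] prove avoidance, under further assumptions, for a MINRES method with forward line search. These results are asymptotic. Tappenden and Takáč [16] view gradient descent as a power method and adapt its steps near a saddle. We know of no earlier polynomial bound, for general nonconvex functions, for a method that satisfies (1) and (3) at every step.

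**Other Search Directions.** Perturbed gradient descent [6, 8] and methods that move along approximate Hessian eigenvectors [4, 14] find second-order points in polynomial time. Their bounds are far smaller than ours, but their steps are not of the form (1).

**Chebyshev Steps.** Chebyshev step sizes go back to Young [18], and stable orderings to Lebedev and Finogenov [9]; see also [1]. For first-order stationarity under a Lipschitz Hessian, He and Jiang [7] obtain $O(\varepsilon^{-7/4})$ iterations from step sizes alone. Liu, Zeng and Zhang [11] obtain $\tilde O(\varepsilon^{-7/4})$ with descent at every step. We use their form of the ordering, and the first inequality of Lemma 2.2 is their Lemma 1. Bounds like the second appear in [1, 7]. We shift the nodes by the curvature along the gradient, and use the schedule to control volume.

**Lower Bounds.** Our hard function combines the sequence of saddles in [5] with the chain of gated coordinates in [3]. The theorem of [5] concerns a fixed step at most $1/L$. Adaptive steps can jump over parts of such a function, or land exactly at the bottom of a well, and our construction has to withstand both.

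## 3 Convergence Analyses

We state the upper bound in Section 3.1 and the lower bound in Section 3.2. Appendix B contains the proofs.

### 3.1 Polynomial Convergence to Second-order Points

**Theorem 3.1.** Let Assumption 2.1 hold and let $\varepsilon,\gamma\in(0,1]$. Draw $x_0$ uniformly from a ball $\mathcal B$ of radius $r$, and put $\Delta=\sup_{\mathcal B}f-\inf f$. Let $K$ be the first index at which the iterate of Algorithm 1 is an $(\varepsilon,\gamma)$-second-order point. Then, for an absolute constant $C$,

$$\mathbb E K\le C\,n^6\big(1+\Delta\max\{\varepsilon^{-2},n^{40}\}\big)\log\Big(2+\frac1\varepsilon+\frac1r\Big),\qquad n=O\Big(\frac{d}{\sqrt\gamma}\log\frac{2d}{\gamma}\Big).$$

The proof uses a principle familiar from hyperbolic dynamics [2, 15]: few initial points can follow orbits that expand volume while remaining in a bounded region. Our sweeps may contract volume. We therefore add to the log-Jacobian a credit of $\log(1/\|g\|)$ for each direction of appreciable curvature.

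With this credit, a complete sweep near a saddle gains order $n\sqrt\gamma$ and loses only $O(d\log n)$. A jump converts the credit back into volume at the same small loss. Interrupted sweeps lose more, but each of them lowers $R$, so they are rare.

*Remark 3.2.* The theorem bounds the time of the first visit. To stop at that point, one can test the smallest Hessian eigenvalue, using at most $d$ further Hessian-vector products per test. The scalings never use this information.

### 3.2 Exponentially Large Scalings Are Necessary

**Theorem 3.3.** For every $\rho\in(0,1)$ there are $c,C>0$ such that the following holds for all $d\ge C$. There are a smooth function $f$ on $\mathbb R^d$, with $C$-Lipschitz gradient and Hessian, and a ball $\mathcal B$ of radius one, with $\sup_{\mathcal B}f-\inf f\le Cd$, that have this property.

Let $2\le S\le e^{c\sqrt d}$, and let $(x_k)$ be any sequence satisfying (1) and (3) with $x_0\in\mathcal B$ and $0\le s_k\le S$. Then no $x_k$ with $k<\exp(cd/\log S)$ is a $(1/5,1/2)$-second-order point.

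Taking $S=e^{c\sqrt d}$ shows that every Armijo gradient method needs either $e^{\sqrt d}$ iterations or a scaling above $e^{c\sqrt d}$. Taking $S=d^{O(1)}$ gives $e^{\Omega(d/\log d)}$ iterations. This covers the method of [17] whenever the product of its scaling and step size is capped by $S$.

For $\rho\le1/3$, Theorem 3.1 applies to the same function after normalization. It gives $d^{O(1)}$ Armijo steps in expectation, with scalings at most $\exp(\tilde O(d^5))$. On these functions, the smallest cap that permits polynomially many iterations is therefore $\exp(d^{\Theta(1)})$.

## 4 Conclusions

Under Lipschitz gradient and Hessian, the curvature along the gradient carries enough information for randomly initialized gradient descent to reach a second-order point in polynomially many expected iterations, with sufficient decrease throughout. The same guarantee is impossible for Armijo methods with polynomially bounded scalings. This gives a worst-case reason to allow very long steps under negative curvature, as [17] does.

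**Limitations and Future Directions.** Algorithm 1 is not a practical method. It needs the Lipschitz constants, its bound has high degree, and its gradients can become exponentially small, so we have assumed exact arithmetic. We do not prove a polynomial bound for the unmodified method of [17]. It remains open whether the dependence on $d$ can be made polylogarithmic, and where between $d^{1/2}$ and roughly $d^5$ the logarithm of the necessary cap lies.

## A Additional Material for Section 2

We use freely that $n$ exceeds a large absolute constant, that $d\le n$, and that $\sigma\le\gamma/8$.

### A.1 Proof of Lemma 2.2

The two identities follow from the derivative at zero and the leading coefficient of $T_n(1-\lambda)=\prod_t(1-\lambda/\omega_t)$.

For $\vartheta\in(0,\pi)$ put

$$B_{q,\vartheta}(\lambda)=\frac{T_q(1-\lambda)-\cos\vartheta}{1-\cos\vartheta}.$$

Since $T_{2q}=2T_q^2-1$, we have $B_{2q,\vartheta}=B_{q,\pi-\vartheta/2}\,B_{q,\vartheta/2}$. Call these factors the left and right child. Starting from $B_{n,\pi/2}=T_n(1-\lambda)$ gives a binary tree whose leaves are the factors $1-\lambda/\omega_t$. The fractal order reads the leaves from left to right.

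On $[0,2]$ we have $|B_{q,\vartheta}|\le1$ when $\vartheta\ge\pi/2$. This covers the root and all left children. A node reached from one of these by $h\ge1$ right moves has $\vartheta\ge\pi/2^{h+1}$. Its modulus is thus at most $\cot^2(\vartheta/2)\le4/\vartheta^2\le8^h$.

Split a run of consecutive leaves into maximal subtrees. If the run begins at the first leaf, none of these is a right child, which proves the first bound.

In general, the left sibling of each right child in the splitting contains the leaf just before the run. These right children therefore branch off the path to that leaf at its left turns. For each of them, $h$ counts that left turn and the right turns immediately before it. The values of $h$ sum to at most $\log_2n$, which proves the second bound. ∎

### A.2 Proof of Proposition 2.4

Index the iterates of the sweep from $x_0=x$. Since $-\sigma<\beta\le1$, the matrix $A=H(x_0)-\beta I$ has spectrum in $[-2,2]$. Also $\omega_j\ge n^{-2}=8\sigma$ and $\omega_j-2\sigma\le1/s_j\le4$. This gives the bound on $s_j$. For $c_t=\prod_{j<t}s_j\omega_j$ it gives

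$$8^{-n}\le\prod_{j<n}\frac{\omega_j}4\le c_t\le\frac1{1-2\sigma n^2}=\frac43 .$$

Put $v_t=g_t/(c_t\|g_0\|)$. We prove by induction that $\|v_t\|\le8n$ at each iterate from which the sweep takes a step.

Suppose $x_t$ is reached and the bound holds for all $j<t$. The path to $x_t$ has length at most $\frac43n^2\cdot\frac43\cdot8n\|g_0\|\le15n^3\|g_0\|\le\xi$. So the mean Hessian along step $j$ is $H(x_0)+E_j$ with $\|E_j\|\le\xi$, and

$$v_{j+1}=(I-A/\omega_j)v_j+e_j,\qquad e_j=\frac{(\xi U_jI-E_j)v_j}{\omega_j},\qquad\sum_{j<t}\|e_j\|\le16n^3\xi .$$

Set $\delta=16n^6\xi=16n^{-6}$.

*Lower bound on the norm.* We have $\langle v_0,Av_0\rangle=R(x_0)-\beta\le0$. By Markov's inequality, the component of $v_0$ on the eigenvalues of $A$ in $[-2,\sigma]$ has squared norm at least $\sigma/3$. On this interval the $j$-th factor is at least $1-\sigma/\omega_j$. Hence

$$\|v_t\|\ge\tfrac78\sqrt{\sigma/3}-\delta\ge\frac1{6n}.$$

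*Curvature.* Write $A=A_+-A_-$ for the positive and negative parts, and let $a=\|A_-^{1/2}v_0\|$. Then $\|A_+^{1/2}v_0\|\le a\le\sqrt2$. Lemma 2.2 gives $\|A_+^{1/2}v_t\|\le a+2\delta$. All factors exceed one on negative eigenvalues, so $\|A_-^{1/2}v_t\|\ge a-2\delta$. Thus $\langle v_t,Av_t\rangle\le12\delta$, and

$$R(x_t)\le\beta+\xi+12\delta(6n)^2\le\beta+\frac{\sigma}{2n}.$$

*Upper bound on the norm.* Suppose a step is taken from $x_t$. Then $R(x_t)\ge\beta-\sigma$, so $\langle v_t,Av_t\rangle\ge-\frac32\sigma\|v_t\|^2$.

On $[-2\sigma,0]$ every product of factors is at most $e^{1/4}$. Together with Lemma 2.2, this bounds the norm of the component of $v_t$ on $[-2\sigma,2]$ by $e^{1/4}+\delta\le\sqrt2$. Let $y$ be the squared norm of the remaining component. Then

$$-\tfrac32\sigma(y+2)\le\langle v_t,Av_t\rangle\le3-2\sigma y .$$

Hence $y\le48n^2+6$ and $\|v_t\|\le8n$, which closes the induction.

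The last step multiplies $\|v_t\|$ by at most $4n^2$, which completes (b). The remaining claims in (c) follow from $\beta\le R(x_0)+\xi$ and the stopping test. ∎

### A.3 Proof of Proposition 2.5

For a short step, (2) is immediate. The gradient is $1$-Lipschitz, so $f$ falls by at least $\frac38\|g\|^2$ and the gradient norm falls by at most half.

For the other steps put $y=s\|g\|$. Taylor's theorem gives

$$f(x-sg)-f(x)\le-s\|g\|^2+\tfrac12Ry^2+\tfrac16y^3 .$$

In a sweep, Proposition 2.4(c) gives $1/s\ge\beta+8\sigma-\xi\ge R$, which is (2). Part (a) gives $sy\le20n^5G\le1$. The right side is therefore at most $-s\|g\|^2/3$.

For a long step, $R\le-\sigma$ and $y\le\sigma$. So (2) holds and the right side is at most $-s\|g\|^2-\sigma y^2/3$. An exit step has $y\ge\sigma/4$, so it lowers $f$ by at least $\sigma^3/48\ge G^2$. Its scaling is at most $\sigma/\|g\|\le Q^3$.

Along a long step, the mean curvature in the direction $g$ is at most $-\sigma+y/2\le-\sigma/2$. The gradient norm is thus multiplied by a number in $[1+s\sigma/2,\,1+s]$. For a jump, $s\in[Q/2,Q]$, and the stated range follows. ∎

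## B Additional Material for Section 3

### B.1 Proof of Theorem 3.1

Let $\chi$ equal $0$ on $[0,\sigma/2]$, equal $1$ on $[\sigma,\infty)$, and be linear in between. Write $\log^+=\max\{\log,0\}$, and let $\lambda_i(x)$ be the ordered eigenvalues of $H(x)$. Define

$$m(x)=\sum_i\chi(|\lambda_i(x)|),\qquad\ell(x)=\log^+\frac1{\|g(x)\|},\qquad\Phi(x)=m(x)\ell(x),$$

with $\Phi=0$ where $m=0$. By Weyl's inequality, $m$ is $16dn^2$-Lipschitz. Put $\Lambda=\log(2+1/\varepsilon+1/r)$.

The first lemma shows that the credit $\Phi$ is large only on a small set.

**Lemma B.1.** In any ball of radius $\varrho$, the set $\{\Phi\ge t\}$ has volume at most $(n^5(1+\varrho))^de^{-t}$ for all $t\ge0$. Consequently $\Theta=e^\Phi/(1+\Phi)^2$ has integral at most $5(n^5(1+\varrho))^d$ over the ball.

*Proof.* The case $t=0$ is clear. Let $t>0$ and $b=\sigma/2$. For $1\le j\le d$, let $X_j$ be the set of points of the ball where exactly $j$ eigenvalues have modulus above $b$ and $\|g\|\le e^{-t/j}$. These sets cover $\{\Phi\ge t\}$.

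Cover $X_j$ by at most $(1+4\varrho/b)^d$ balls of radius $b/2$ with centers in $X_j$. Take one such ball, and let $E$ be spanned by the corresponding $j$ eigenvectors at its center. If $x,x'$ lie in this ball and $x-x'\in E$, then $\|g(x)-g(x')\|\ge\frac b2\|x-x'\|$.

Each slice of $X_j$ parallel to $E$ in this ball therefore has diameter at most $4e^{-t/j}/b$. By Fubini's theorem, the ball contributes volume at most $(4/b)^je^{-t}$. Summing over the balls and over $j$ proves the first claim. For the second, sum over the sets $\{i\le\Phi<i+1\}$. ∎

A gradient step need not be injective. The next lemma accounts for its preimages. For $s,D>0$, let $\operatorname{dist}(x)$ be the distance from $1/s$ to the spectrum of $H(x)$, and define the weight

$$W(x)=\left(\frac{\min\{\operatorname{dist}(x),\,nD\}}{(n+1)D}\right)^d .$$

**Lemma B.2.**

- (a) For each $y$, the sum of $W(x)$ over all $x$ with $x-sg(x)=y$ and $\|x-y\|\le D$ is at most one.
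- (b) Fix $x$, let $1/s$ be uniform on an interval of length $2h$, and put $p=dnD/h$. For every real $\lambda$,

$$\mathbb E\log|1/s-\lambda|\ge\log h-1,\qquad\mathbb E\log W(x)\ge-\frac dn-d\min\{p,\,1+\log^+p\}.$$

*Proof.* (a) Distinct preimages $x,x'$ satisfy $g(x)-g(x')=(x-x')/s$. Hence $\|(I/s-H(x))(x-x')\|\le\frac12\|x-x'\|^2$, and so $\|x-x'\|\ge2\operatorname{dist}(x)$. The same holds with $x'$ in place of $x$. The open balls of radius $\min\{\operatorname{dist}(x),nD\}$ around the preimages are therefore disjoint. They lie within distance $(n+1)D$ of $y$, and comparing volumes proves the claim.

(b) The first expectation is smallest when $\lambda$ is the midpoint of the interval, where it equals $\log h-1$. For the second, $\mathbb P(\operatorname{dist}(x)\le t)\le dt/h$. Thus

$$\mathbb E\log^+\frac{nD}{\operatorname{dist}(x)}\le\int_0^\infty\min\{1,pe^{-v}\}\,dv\le\min\{p,1+\log^+p\}.\qquad∎$$

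We use $D=n^{-16}$ in a sweep, $D=Q^{-2}$ for a jump, and $D=1$ for an exit step. In each case $D$ bounds the distance moved. The short-step map is injective, so we give it weight one. With $W_k$ the weight of step $k$, put

$$Y_k=\log\big(W_k(x_k)\,|\det(I-s_kH_k)|\big).$$

Let $\mathbb E_k$ denote expectation over the variable $U$ of step $k$, given the past. The *gain* of an episode from $x$ to $x'$ is

$$\sum_{k\text{ in the episode}}\mathbb E_kY_k+\Phi(x')-\Phi(x).$$

**Lemma B.3.** Let $B=C_1d\log n$ for a large absolute constant $C_1$. The gain is at least

- $-Bn^5\Lambda$ for a short step or an exit step;
- $-B$ for a jump;
- $-nB$ for an interrupted sweep;
- $\frac12n\sqrt\gamma-B$ for a complete sweep starting at a point with $\lambda_{\min}(H)\le-\gamma$.

*Proof.* *Short and exit steps.* A short step has determinant at least $2^{-d}$ and $\Phi(x)\le d\log(1/G)$.

For any long step, Lemma B.2(b) with $h=1/(2\bar s)$ gives $\mathbb E_k\log|1-s\lambda|\ge-3$ for every $\lambda$. An exit step also has $\mathbb E_k\log W\ge-O(d\log Q)$ and $\Phi(x)\le3d\log Q$. Since $\Phi(x')\ge0$, the first claim follows.

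*Change of $m$.* A jump moves at most $Q\|g(x)\|$, with $\|g(x)\|\le Q^{-3}$, and has $\ell(x')\le\ell(x)$. A sweep moves at most $15n^3\|g(x)\|$, with $\|g(x)\|\le n^{-20}$, and has $\ell(x')\le\ell(x)+3n$ by Proposition 2.4. In both cases $|m(x')-m(x)|\,\ell(x')\le1$. Hence

$$\Phi(x')-\Phi(x)\ge m(x)\big(\ell(x')-\ell(x)\big)-1. \tag{4}$$

Below we write $\lambda_i=\lambda_i(x)$ and $\chi_i=\chi(|\lambda_i|)$.

*Jumps.* If $\chi_i>0$, then $|1-s\lambda_i|\ge Q\sigma/8$. So for every $i$,

$$\mathbb E_k\log|1-s\lambda_i|\ge\chi_i\log Q-O(\log n).$$

Here $p\le1$, so the weight costs at most $2d$. By (4), $\Phi$ falls by at most $m(x)\log(2Q)+1$. The terms in $\log Q$ cancel, which proves the second claim.

*Sweeps.* Here $p\le n^{-2}$, so all the weights together cost at most $2d$. Let $\lambda_{i,t}$ be the eigenvalues at the $t$-th iterate, so that $|\lambda_{i,t}-\lambda_i|\le\xi$. By (4) and Proposition 2.4(b), the gain is at least $\sum_i\Gamma_i-O(d\log n)$, where

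$$\Gamma_i=\sum_t\mathbb E_t\log|1-s_t\lambda_{i,t}|-\chi_i\log c .$$

If $|\lambda_i|<\sigma$, then $s_t|\lambda_{i,t}|\le8\sigma/(3\omega_t)$. These bounds sum to at most $1/3$, and $c\le4/3$, so $\Gamma_i\ge-1$.

If $|\lambda_i|\ge\sigma$, then $\chi_i=1$. We factor

$$1-s_t\lambda_{i,t}=s_t\omega_t\cdot\frac{\omega_t+\xi U_t+\beta-\lambda_{i,t}}{\omega_t}.$$

As $U_t$ varies, $\log s_t$ changes by less than $1/n$. The factors $s_t\omega_t$ thus cancel $\log c$ up to an error of one, and

$$\Gamma_i\ge-1+\sum_t\mathbb E_t\log\frac{|\omega_t+\xi U_t+\beta-\lambda_{i,t}|}{\omega_t}. \tag{5}$$

Each summand is at least $\log(\xi/2)-1$. This proves the third claim.

Now let the sweep be complete, and put $a=\lambda_i-\beta$. The nodes $1-\cos\frac{(2j-1)\pi}{2n}$ are at least $4/n^2$ apart. So at most one index has $|\omega_t-a|<4n\xi$. For that index the numerator in (5) has mean logarithm at least $\log\xi-1$, while $|\omega_t-a-\mathrm i\xi|\le1$. For every other index the numerator is at least

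$$|\omega_t-a|-2\xi\ge(1-1/n)\,|\omega_t-a-\mathrm i\xi|.$$

Therefore

$$\Gamma_i\ge\log|T_n(1-a-\mathrm i\xi)|-O(\log n).$$

For $\zeta=\cos(u+\mathrm iv)$ we have $|T_n(\zeta)|\ge|\sinh nv|\ge|\operatorname{Im}\zeta|$. Hence $\Gamma_i\ge-O(\log n)$.

If $\lambda_i\le-\gamma$, then $a\le-\gamma/2$. Since $T_n$ has real zeros,

$$|T_n(1-a-\mathrm i\xi)|\ge T_n(1+\gamma/2)\ge\tfrac12e^{n\sqrt\gamma/2}.$$

Summing over $i$ proves the last claim. ∎

*Proof of Theorem 3.1.* Fix an integer $M$. Run the algorithm until the iterate between two episodes is a second-order point, or until $M$ episodes are finished. Let $N$ be the number of episodes, $\hat x$ the final point, and $Y=\sum_kY_k$. We take $N=0$ if $x_0$ is a second-order point.

The set where $g=0$ and $m>0$ is null by Lemma B.1. A point where $g=0$ and $m=0$ is a second-order point. So, almost surely, either $N=0$ or $g(x_0)\ne0$. In the latter case no later gradient vanishes, by Propositions 2.4 and 2.5.

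Put $\ell_0=\Phi(x_0)+\log(1/\varepsilon)$. If $N\ge1$, then $\|g(x_0)\|>\varepsilon$ or $m(x_0)\ge1$, so $\ell(x_0)\le\ell_0$. Lemma B.1 and $\operatorname{vol}\mathcal B\ge(r/\sqrt d)^d$ give $\mathbb E\ell_0\le B\Lambda$, after enlarging $C_1$ if needed.

**Step 1: counting episodes.** Let $N_0$ count short and exit steps, $N_1$ jumps, $N_2$ interrupted sweeps and $N_3$ complete sweeps. Apply Propositions 2.4 and 2.5 to $f$, to $R\in[-1,1]$, and to $\ell\ge0$, in turn. This gives

$$N_0\le\frac{3\Delta}{G^2},\qquad\frac\sigma2N_2\le2(1+N_0+N_1)+\frac\sigma nN_3,\qquad\frac{n^5}3N_1\le\ell_0+N_0+3n(N_2+N_3).$$

Put $X=1+N_0+\ell_0$. Substituting the third inequality into the second yields

$$N_2\le34n^2X+\frac{3N_3}n,\qquad N_1\le X+\frac{N_3}n. \tag{6}$$

Each episode raises $\ell$ by at most $3n$, so also $\Phi(\hat x)\le d(\ell_0+3nN)$.

**Step 2: bounding the total gain.** The *record* of an episode consists of its type, the value $\bar s$ for a long step, and $\beta$ and the number of steps for a sweep. There are at most $n^{14}$ possible records.

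Fix all the variables $U$ and a sequence of $N$ records. Let $\mathcal A\subset\mathcal B$ be the set of initial points that produce this sequence. On $\mathcal A$ all scalings are fixed, so $x_0\mapsto\hat x$ is the restriction of a single $C^1$ map. Its Jacobian determinant is $\prod_k\det(I-s_kH_k)$.

Apply Lemma B.2(a) backward, one step at a time. It shows that $\prod_kW_k(x_k)$ sums to at most one over the preimages in $\mathcal A$ of any point. Since $\|g_k\|^2\le2\Delta$, each episode moves at most $1+\sqrt\Delta$. So $\hat x$ lies in a ball of radius $r+N(1+\sqrt\Delta)$. The area formula and Lemma B.1 give

$$\int_{\mathcal A}e^Y\Theta(\hat x)\,dx_0\le5\big(n^5\,2^N(1+r)(1+\sqrt\Delta)\big)^d .$$

Multiply by $(2^{d+1}n^{14})^{-N}$, sum over all sequences of records, divide by $\operatorname{vol}\mathcal B$, and average over the variables $U$. We obtain

$$\mathbb E\big[e^Y\Theta(\hat x)(2^{d+1}n^{14})^{-N}\big]\le10\big(n^6(1+1/r)(1+\sqrt\Delta)\big)^d .$$

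By Jensen's inequality and the bound on $\Phi(\hat x)$, again for large $C_1$,

$$\mathbb E[Y+\Phi(\hat x)]\le B(\mathbb EN+\Lambda+\Delta)+2\mathbb E\ell_0. \tag{7}$$

There are at most $nM$ steps, each $Y_k$ is integrable, and the past determines whether step $k$ occurs. Replacing $Y_k$ by $\mathbb E_kY_k$ therefore leaves $\mathbb EY$ unchanged. Since $\Phi(x_0)\ge0$, the right side of (7) bounds the expected sum of the gains.

**Step 3: comparison.** Every sweep in the stopped run begins where $\|g\|\le\varepsilon$, and hence where $\lambda_{\min}(H)<-\gamma$. Lemma B.3 and (7) give

$$\tfrac12n\sqrt\gamma\;\mathbb EN_3\le B\,\mathbb E\big[2N_3+(n+1)N_2+2N_1+(n^5\Lambda+1)N_0\big]+B(3\Lambda+\Delta).$$

Choose $C_0$ so large that $n\sqrt\gamma\ge16B$. Then $\mathbb E\ell_0\le n\Lambda$, and (6) bounds the right side by

$$7B\,\mathbb EN_3+O\big(Bn^5\Lambda(1+\Delta/G^2)\big).$$

The left side is at least $8B\,\mathbb EN_3$. Thus $\mathbb EN_3$, and by (6) also $\mathbb EN$, is $O(n^5\Lambda(1+\Delta/G^2))$, uniformly in $M$. Each episode has at most $n$ steps. Letting $M\to\infty$ completes the proof. ∎

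### B.2 Proof of Theorem 3.3

This section has its own notation. Constants depend only on $\rho$.

**Construction.** Put $Z=120/\rho$. Choose smooth functions $\varphi,h,V$, each constant near $+\infty$ and near $-\infty$, as follows.

- The gate $\varphi$ is even and nondecreasing in $|t|$. It equals $0$ for $|t|\le5$ and $1$ for $|t|\ge6$.
- The ramp $h$ is nonincreasing, with $0\le h\le9$ and $h(t)=7-t$ on $[-1,6]$.
- The double well $V$ is even. It equals $-t^2/2$ on $[0,1]$ and has $-2\le V'\le-1/2$ on $[1,Z-1]$. For some depth $D$ it equals $(t-Z)^2/4-D$ on $[Z-3,Z']$, where $V(Z')=30$. Beyond $Z'$ it is at least $30$.

Let $\tau=16(D+30)/\rho$. Fix $\mu>0$ with $\mu\le1/(8\tau)$ and $\mu\max|\varphi'|\le1/16$. Choose a smooth function $q$, constant near $\pm\infty$, with $q(t)=\mu t^2/2$ when $\mu t^2\le4$ and $q\ge2$ elsewhere.

Let $N=\lfloor(d-2)/3\rfloor$. The variables are $y$, $u_1,\dots,u_N$, $z_0,\dots,z_N$ and $w_1,\dots,w_N$. Any leftover coordinates are unused. With the conventions $\varphi(u_0)=1$ and $u_{N+1}=z_0$, define

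$$f=\frac\mu2y^2+F+\sum_{i=0}^NT_i,$$

where

$$F=\sum_{j=1}^N\big(1-\varphi(u_{j+1})\big)\Big[\varphi(u_{j-1})h(u_j)+9\big(1-\varphi(u_{j-1})\big)\Big],\qquad T_0=\varphi(u_N)V(z_0),$$

$$T_i=\big(1-\varphi(z_{i-1})\big)\big[q(z_i)+q(w_i)\big]+\varphi(z_{i-1})\big[V(z_i)+q(w_i-1)\big]\qquad(i\ge1).$$

Each term involves at most three variables, and each variable occurs in at most three terms. So the gradient and Hessian have Lipschitz constants independent of $N$.

Let $\mathcal B$ be the unit ball centered at $y=1+\sqrt{D/\mu}$, $z_0=2$, and all other variables zero. Then $\sup_{\mathcal B}f-\inf f=O(N)$.

The term $F$ is a funnel that forces many short steps. After it, $z_i$ is the unstable coordinate of the $i$-th saddle. The coordinate $w_i$ must approach $1$ during that escape, which forces all later coordinates to contract. Define

$$t^i=(z_j,w_j)_{j>i},\qquad Y^i=\big(y,\ (|z_j|-Z)_{j<i},\ (w_j-1)_{1\le j\le i},\ t^i\big).$$

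We split the trajectory into phases. In each phase, every iterate has $\|g\|\ge1/4$ or a Hessian eigenvalue $-1$. If some phase never ends, the theorem holds, so we assume that each one ends. *Time* means the sum of the scalings, and the *speed* of a coordinate is minus the corresponding partial derivative.

**Lemma B.4 (Funnel).** Let $b$ be the first index at which $u_1,\dots,u_N\ge6$. Before $b$ we have $\|g\|\ge1$. For large $N$, at index $b$ we have $z_0\ge1$, $f\le28$ and $\|Y^0\|\le Ce^{-4\mu N}$.

*Proof.* At an iterate before $b$, let $j$ be the first index with $u_j<6$. We claim that $u_{j+1}\le5$, that $u_{j+2},\dots,u_{N+1}$ have not moved, that no $u_i$ has decreased, and that all scalings so far are at most $\tau$.

Assume this holds up to the current iterate. Then $Y^0$ has been multiplied by $1-s\mu\in[0,1]$ at each step, and the next step multiplies it by $1-s\mu$ as well. Among the $u_i$, only $u_{j-1},u_j,u_{j+1}$ can move, and their speeds are nonnegative.

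The speed of $u_j$ is at least one. The speed of $u_{j+1}$ is at most two, and it is zero while $u_j\le5$. The steps that start and end with $u_j\in(5,6)$ take total time less than one. Since $u_{j+1}$ starts at a value at most $3$, it stays below $5$ until $u_j\ge6$. The step that takes $u_j$ to $6$ or beyond does not move $u_{j+2}$. This preserves the claims about the $u_i$.

It remains to bound the scaling. One step lowers $F+T_0$ by at most $45+D$. Before the step, the rest of $f$ is at most $D+5$. After the step, it is at least

$$\frac\mu2y^2-D-D\cdot\#\{i\ge1:|z_i|>5\}\ge-D,$$

because $y$ and $t^0$ share their multiplier, so that $\mu y^2\ge D\|t^0\|^2$ still holds. Condition (3) and $\|g\|\ge1$ now give $s\le(3D+50)/\rho\le\tau$. This closes the induction.

For $j\le N$, the coordinate $u_j$ moves with speed at most one until it exceeds $5$. For $j\ge2$ it starts moving only after $u_{j-1}$ exceeds $5$. The total time is therefore at least $4N$, which bounds $Y^0$.

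At index $b-1$ we have $j\ge N-1$, so $F\le27$ and $T_0\le0$. The rest of $f$ is at most one for large $N$. By monotonicity, $f\le28$ at index $b$. ∎

From now on $u_1,\dots,u_N$ stay at least $6$. Thus $F=(1-\varphi(z_0))h(u_N)$ and $T_0=V(z_0)$.

Suppose $|z_j|\le1$ for all $j\ge i$. Then $T_j\ge-D$ for $j<i$, $T_i\ge-1/2$, and all other terms are nonnegative. Hence

$$f\ge-iD-\tfrac12. \tag{8}$$

Suppose in addition that $i\ge1$ and $f\le-iD+1/2$. Then each term is within one of its lower bound. By induction on $j<i$, this gives $\big||z_j|-Z\big|\le2$ and $\varphi(z_j)=1$. It also places every argument of $q$ that contributes to $f$ in the quadratic range. So $f$ agrees to second order with

$$-iD-\tfrac12z_i^2+E(Y^i),\qquad E(Y^i)\le1, \tag{9}$$

where $E$ is a diagonal quadratic form with curvatures in $\{\mu,1/2\}$.

**Lemma B.5 (Between saddles).** Let $0\le i<N$. Suppose that at index $b$ we have $|z_i|\ge1$, $f\le-iD+28$ and $\|Y^i\|\le c_0/S$, for a small constant $c_0$. Let $a\ge b$ be the first index with $f\le-(i+1)D+1/2$. Then $\|g_k\|\ge1/4$ for $b\le k<a$. At index $a$ we have $|w_{i+1}|\le1/2$, and every other entry of $Y^i$ has grown in modulus by a factor at most $e^\tau$.

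*Proof.* We show by induction that $|z_i|\ge1$ and that the time since $b$ is at most $\tau$.

While this holds, each step multiplies the entries of $Y^i$ other than $w_{i+1}$ by at most $1+s$ in modulus. The coordinate $w_{i+1}$ moves by at most $2\mu s$. This gives the stated bounds on $Y^i$. For small $c_0$ it also gives

$$|f+iD-V(z_i)-F|\le\tfrac14 .$$

In particular $V(z_i)<30$. Before index $a$ we must have $\big||z_i|-Z\big|>1$, since otherwise $F=0$ and $V(z_i)\le-D+1/4$. Therefore $|V'(z_i)|\ge1/2$.

The other contributions to $\partial f/\partial z_i$ vanish unless $5<|z_i|<6$. There, the contribution of $F$ is zero or has the sign of $V'$, and that of $T_{i+1}$ has modulus at most $1/4$. So $\partial f/\partial z_i$ has the sign of $V'(z_i)$ and modulus at least $1/4$.

After the next step, $|z_j|\le(1+S)e^\tau c_0/S\le1$ for $j>i$. By (8), the total decrease since $b$ is at most $D+29$. By (3), the total time is still at most $\tau$.

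Finally, suppose that this step lands in $|z_i|<1$. It must then start from $|z_i|>Z+1$, so it moves a distance at least $Z$. By (3) it lowers $f$ by at least $\rho Z/4=30$. This contradicts (8), and the induction is complete. ∎

Put $\nu=\log2/\log(1+S)$ and $\theta=\rho\mu\nu/2$.

**Lemma B.6 (At a saddle).** Let $1\le i\le N$. Suppose that at index $a$ we have $f\le-iD+1/2$, $|w_i|\le1/2$ and $\|(z_i,t^i)\|\le\delta$, where $\delta^{\theta/2}\le c_1/S^2$ for a small constant $c_1$. Let $b$ be the first later index with $|z_i|>1$. Then the Hessian has eigenvalue $-1$ for $a\le k<b$, and $b-a\ge\log(1/\delta)/\log(1+S)$. At index $b$,

$$\|Y^i\|\le CS\delta^\theta,\qquad\|t^i\|\le CS\delta^{1+\theta}.$$

*Proof.* While (9) applies, each step multiplies $z_i$ by $1+s$, and multiplies both $t^i$ and $w_i-1$ by $1-s\mu$. Hence

$$\|t^i\|\le2\delta\,|w_i-1|. \tag{10}$$

Since $E\le1$, the right side is at most $2\delta\sqrt{2/\mu}$. So $\|t^i\|\le1$ after the next step. By induction, (9) applies for all $a\le k<b$, and (10) also holds at $b$. This proves the claims about the Hessian and about $b-a$.

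Let $\zeta_k$ be the value of $|z_i|$ at index $k$, and put $e_k=\max\{f(x_k)+iD,0\}$. By (9), $\|g_k\|^2\ge2\mu e_k$. Condition (3) gives

$$e_{k+1}\le\max\{1-2\rho\mu s_k,0\}\,e_k\le(1+s_k)^{-2\rho\mu}e_k .$$

Thus $e_k\le\frac12(\delta/\zeta_k)^{2\rho\mu}$.

Let $l\ge a$ be the first index with $\zeta_l\ge\delta^{\rho\mu/2}$. Then $\zeta_l\le(1+S)\delta^{\rho\mu/2}<1$, so $l<b$. Also $e_l\le\frac12\delta^{\rho\mu}\le\frac12\zeta_l^2$. By (9), at index $l$ we have $E\le\zeta_l^2$, and hence $\|Y^i\|\le\sqrt{2/\mu}\,\zeta_l$.

The cap on the scalings now limits how fast $Y^i$ can grow back. For $0\le s\le S$ and $\lambda\in\{\mu,1/2\}$,

$$|1-s\lambda|\le\max\{1,s/2\}\le(1+s)^{1-\nu}.$$

Since $\zeta_b\le1+S$, at index $b$ we obtain

$$\|Y^i\|\le\sqrt{2/\mu}\;\zeta_l^{\,\nu}\,\zeta_b^{\,1-\nu}\le\sqrt{2/\mu}\,(1+S)\,\delta^\theta .$$

The bound on $t^i$ follows from (10). ∎

*Proof of Theorem 3.3.* Put $\delta_1=Ce^{\tau-4\mu N}$. Since $\theta$ has order $1/\log S$, the condition $\delta_1^{\theta/2}\le c_1/S^2$ holds when $\log S\le c\sqrt d$, for small $c$ and large $d$. Lemma B.4, followed by Lemma B.5 with $i=0$, then gives the hypotheses of Lemma B.6 for $i=1$ and $\delta=\delta_1$.

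Suppose these hypotheses hold for some $i<N$ with $\delta=\delta_i\le\delta_1$. For small $c_1$, Lemma B.6 gives the hypotheses of Lemma B.5. That lemma in turn gives those of Lemma B.6 for $i+1$, with

$$\delta_{i+1}=\delta_i^{1+\theta/2}\ge e^\tau CS\,\delta_i^{1+\theta}.$$

The last saddle therefore takes at least

$$\frac{\log(1/\delta_N)}{\log(1+S)}\ge(1+\theta/2)^{N-1}\ge\exp(cd/\log S)$$

iterations, after decreasing $c$ if needed. Until it is left, every iterate has $\|g\|\ge1/4$ or a Hessian eigenvalue $-1$. None of them is a $(1/5,1/2)$-second-order point. ∎
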